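\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{I_{\downarrow}}
\DeclareMathOperator{\td}{trdeg}

\begin{document}

\title{Generic Secret Correlations Are Reversibly Interconvertible Only by Relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when two distributions, each shared by two honest parties and an eavesdropper, can be converted into one another with no loss in rate using local operations and public communication (LOPC). When one of the two is a secret bit, this is the secrecy reversibility problem of Chitambar, Fortescue and Hsieh. We answer the question for almost all distributions of positive key cost on arbitrary finite alphabets. If both lie outside a set of measure zero, they are reversibly interconvertible only when they differ by a relabeling of symbols. This holds with unlimited two-way discussion, and even if secret key may be spent or gained along the way. When the honest parties hold bits, it holds for all distributions with full support and positive key cost, once equivalent symbols of the eavesdropper are merged. Consequently, no countable set of distributions reversibly generates all others. The proof combines the equality conditions for the intrinsic information with a dictatorship test and the Ax-Schanuel theorem.
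\end{abstract}

\maketitle

A resource theory is largely shaped by its reversible processes. Two states that can be exchanged without loss are the same resource in different forms. Classical secrecy has a resource theory closely modeled on that of entanglement \cite{CP,HHHO}. Its states are distributions $p_{XYZ}$ shared by Alice ($X$), Bob ($Y$) and an eavesdropper Eve ($Z$). Its free processes are local operations and public communication (LOPC), and its unit is the secret bit $\Phi$, a uniform bit known to Alice and Bob alone. The distillable key $K_D$ is the rate at which secret bits can be extracted from a distribution \cite{Maurer,AC}, and the key cost $K_C$ is the rate at which they are needed to prepare it \cite{RW,Winter}.

Chitambar, Fortescue and Hsieh \cite{CFH} asked when $K_C=K_D$, and likened such distributions to reversible heat engines. They solved this problem when one honest party holds a bit. In general they showed that equality forces a block structure, which is impossible for a distribution with full support and positive cost. A typical distribution therefore cannot be exchanged reversibly for key. This leaves the question of what it \emph{can} be exchanged for. One might hope that a few numbers, such as $K_C$ and $K_D$, sort all distributions into large reversible classes, or that a few standard distributions serve as currencies beside $\Phi$. Either would give secrecy a workable thermodynamics.

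In this letter we show that neither hope is realized. Among generic distributions of positive key cost, the invariant of reversible conversion is the entire table of probabilities, Eve's part included. The contrast with perfect correlations is sharp. When $X=Y$, privacy amplification erases every feature of $p_{XYZ}$ except the number $H(X|Z)$.

The closest classical results have neither discussion nor an eavesdropper. Marton studied exact stationary isomorphisms of correlated sources \cite{Marton83}, and Matveev and Portegies introduced their equivalence up to sublinear entropy \cite{MP}. Rigidity of local maps also appears in secure non-interactive simulation \cite{SNIS}. On the quantum side, finite reversible generating sets \cite{BPRST} have recently been ruled out for tripartite pure states \cite{MREGS}, and \emph{exact} reversible conversions of generic bipartite mixed states have been classified \cite{Exact}. Our problem is the classical analog of the \emph{asymptotic} one for mixed states. Its difficulty is that the parties may discard whatever Eve already knows and announce whatever she is entitled to learn. No entropy of $p_{XYZ}$ is evidently conserved.

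\medskip
\noindent\textit{Supplies and Regular Distributions.}
All alphabets are finite. An LOPC protocol may use private randomness and any finite amount of two-way discussion, whose transcript we denote by $M$. It converts $P_{XYZ}$ into $Q_{X'Y'Z'}$ with error $\epsilon$ if some channel $Z'\to ZM$, applied to $Q$, reproduces the joint distribution of the outputs, $Z$ and $M$ to within total variation distance $\epsilon$.

A \emph{supply} is a finite formal sum $\mathbf p=\sum_ia_i\pi_i$ of distributions with real $a_i\geq0$. At scale $n$ it stands for $\bigotimes_i\pi_i^{\otimes\lfloor a_in\rfloor}$. We write $\mathbf p\to\mathbf q$ if, for every $\delta>0$, the supply $\mathbf p$ at scale $n$ can be converted into $\mathbf q$ at scale $(1-\delta)n$ with vanishing error. This relation is transitive and respects sums and scaling. We write $\mathbf p\leftrightarrow\mathbf q$ when it holds in both directions. With $R(p\to q)=\sup\{r:p\to rq\}$, one has $K_D(p)=R(p\to\Phi)$ and $K_C(p)=1/R(\Phi\to p)$. Two distributions are \emph{isomorphic} if they differ by a relabeling of each party's symbols.

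As in Ref.~\cite{CFH}, we start from the intrinsic information \cite{MW}
\[
\Id(p)=\min_{XY-Z-\overline Z}I(X:Y|\overline Z).
\]
The minimum is attained \cite{CRW}, and it is positive iff $K_C(p)>0$ \cite{RW,Winter}. We call a minimizing channel \emph{optimal}. The distributions $p_{XY|\overline Z=\overline z}$ that occur with positive probability under some optimal channel are the \emph{optimal posteriors}, and they form a set $\mc C(p)$.

Let $\nu(x,y)$ be a positive matrix with at least two rows and two columns. We call it \emph{Sidon} if an identity
\[
\nu(x_1,y)\nu(x_2,y)=c\,\nu(x_3,y)\nu(x_4,y)\quad\text{for all }y
\]
forces $\{x_1,x_2\}=\{x_3,x_4\}$ as multisets, and likewise for columns. In particular, no two rows or columns are proportional. A distribution $p_{XYZ}$ is \emph{regular} if
\begin{itemize}
\item[(i)] all of its probabilities are positive,
\item[(ii)] distinct symbols $z$ have distinct $p_{XY|Z=z}$, and
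\item[(iii)] all of its optimal posteriors are Sidon.
\end{itemize}
Condition (ii) is only a normalization, since Eve can merge equivalent symbols and split them again. Our two main results are the following.

\begin{theorem}\label{Thm:Rigid}
Let $\pi_1,\dots,\pi_\ell$ be pairwise non-isomorphic regular distributions, on possibly different alphabets. Then
\[
a_0\Phi+\sum_{i=1}^\ell a_i\pi_i\ \leftrightarrow\ b_0\Phi+\sum_{i=1}^\ell b_i\pi_i
\]
iff $a_i=b_i$ for $i=0,\dots,\ell$.
\end{theorem}

\begin{theorem}\label{Thm:Generic}
(a) If $|\mc X|=|\mc Y|=2$, every distribution with $K_C>0$ that satisfies (i) and (ii) is regular. (b) For any alphabets, the distributions with $K_C>0$ that are not regular lie in a closed set of Lebesgue measure zero.
\end{theorem}

Part (b) is not vacuous, since $K_C>0$ defines a nonempty open set whenever $|\mc X|,|\mc Y|\geq2$. As an example of part (a), let the three parties receive a uniform bit through independent binary symmetric channels with error probabilities in $(0,1/2)$. This is Maurer's satellite model, which always has $K_D>0$ \cite{Maurer}. No two different triples of error probabilities give reversibly interconvertible distributions.

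Theorem \ref{Thm:Generic} is proven in the Supplemental Material. We now turn to Theorem \ref{Thm:Rigid}, where only necessity needs an argument.

\medskip
\noindent\textit{What Does a Reversible Protocol Conserve?}
Assume that both conversions are possible, and let $\delta\to0$ slowly with $n$. Everything below applies to either direction, with the other called the backward protocol. We write $a\doteq b$ for $a=b+o(n)$ and $a\lesssim b$ for $a\leq b+o(n)$.

From here on $X,Y,Z$ denote the whole input strings, and $U=XY$. Input copy $j$ is $U_jZ_j$ and has distribution $p_j$. Outputs are primed, and output copy $k$ has distribution $q_k$. Couple the real and ideal experiments so that they agree with probability $1-o(1)$. We may then take $U'Z'$ to be exactly $\bigotimes_kq_k$. Fano's inequality gives
\begin{gather}
I(U':ZM|Z')\doteq0,\label{Eq:Secrecy}\\
I(X':YY'Z|XM)\doteq0\doteq I(Y':XX'Z|YM).\label{Eq:Local}
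\end{gather}
Equation \eqref{Eq:Local} says that the outputs are computed locally. Equation \eqref{Eq:Secrecy} is the only form of secrecy we will use.

Let $s(p)$ be the least value of $H(XY|\overline Z)$ over optimal channels. We need a single-copy stability statement, proven in the Supplemental Material.

\begin{lemma}\label{Lem:Stable}
Let $p$ be regular or equal to $\Phi$. Then $\mc C(p)$ is compact and $s(p)$ is attained. Let $XYZ$ be one copy of $p$, and let $W,T$ run through a sequence of further variables with $I(XY:W|Z)\to0$.
\begin{itemize}
\item[(a)] $\liminf I(X:Y|W)\geq\Id(p)$.
\item[(b)] If $I(X:Y|W)\to\Id(p)$, then $p_{XY|W}$ approaches $\mc C(p)$ in probability and $\liminf H(XY|W)\geq s(p)$.
\item[(c)] If moreover $I(T:Y|XW)\to0$ and $I(X:Y|TW)\to0$, then $H(X|TW)\to0$.
\end{itemize}
\end{lemma}

\noindent By Markov's inequality, these statements can be summed over $O(n)$ copies: a total defect $o(n)$ in the hypotheses gives a total defect $o(n)$ in the conclusions.

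For each input, generate $\overline Z_j$ from $Z_j$ by an optimal channel attaining $s(p_j)$, and put $E=\overline ZM$. We say that a string $A$ is \emph{almost} $\bigotimes_j\kappa_j$ given $W$ if
\[
\Ex\,D\big(P_{A|W}\,\big\|\,\textstyle\bigotimes_j\kappa_j\big)\doteq0,
\]
where the distributions $\kappa_j$ may depend on $W$. The elementary properties (P1)--(P5) of such strings are collected in Proposition \ref{Prop:Almost} of the Supplemental Material.

\begin{lemma}\label{Lem:Conserve}
We have $a_0=b_0$. The secret bits can be removed from both supplies, and $M$ can be enlarged, so that Eq.~\eqref{Eq:Secrecy} still holds and
\begin{itemize}
\item[(a)] $I(M:UZ\overline Z)\doteq0$;
\item[(b)] $H(X'|XM)\doteq0\doteq H(Y'|YM)$;
\item[(c)] $H(X|X'E)\doteq0\doteq H(Y|Y'E)$;
\item[(d)] given $E$, the string $U$ is almost $\bigotimes_j\mu_j$ and $U'$ is almost $\bigotimes_k\nu_k$, where $\mu_j=p_j(\cdot|\overline Z_j)$ and $\nu_k\in\mc C(q_k)$.
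\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: intrinsic information.} Order the outputs arbitrarily and let $W_k=EU'_{<k}$. The chain rule and Eq.~\eqref{Eq:Secrecy} give $\sum_kI(U'_k:W_k|Z'_k)\leq I(U':E|Z')\doteq0$. Public discussion does not increase conditional mutual information, so
\begin{align}
\sum_j\Id(p_j)&\geq I(X:Y|E)\gtrsim I(XX':Y'|E)\notag\\
&\geq I(X':Y'|E)\geq\sum_kI(X'_k:Y'_k|W_k)\notag\\
&\gtrsim\sum_k\Id(q_k).\label{Eq:Chain1}
\end{align}
The second inequality uses Eq.~\eqref{Eq:Local}, the fourth is the chain rule as in Ref.~\cite{CW}, and the last is Lemma \ref{Lem:Stable}(a). The backward protocol gives the opposite inequality between the two ends. Hence every step is tight up to $o(n)$, uniformly in the ordering.

The chain rule also gives $\sum_kI(XX'_k:Y'_k|W_k)\leq I(XX':Y'|E)$, so tightness implies $\sum_kI(X:Y'_k|X'_kW_k)\doteq0$. Furthermore $\sum_kI(X'_k:Y'_k|XW_k)\leq I(X':Y'|XE)\doteq0$. Lemma \ref{Lem:Stable}(c), with $T$ the string $X$, yields
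\[
H(X'|XY'E)\leq\sum_kH(X'_k|XW_k)\doteq0 .
\]
By Eq.~\eqref{Eq:Local} this is Alice's half of (b). Bob's half is symmetric.

\emph{Step 2: residual entropy.} From (b) and Lemma \ref{Lem:Stable}(b),
\begin{align}
\sum_js(p_j)&=H(U|\overline Z)\geq H(U|E)\gtrsim H(U'|E)\notag\\
&=\sum_kH(U'_k|W_k)\gtrsim\sum_ks(q_k).\label{Eq:Chain2}
\end{align}
Again the backward protocol makes every step tight. Thus $I(M:U|\overline Z)\doteq0$ and $H(U|U'E)\doteq0$. Now write $H(X|X'E)=I(X:Y|X'E)+H(X|X'YE)$. The first term is $\lesssim I(X:Y|E)-I(X':Y'|E)\doteq0$. The second is at most $H(Y'|YE)+H(U|U'E)\doteq0$. This proves (c).

\emph{Step 3: the key.} Let $K$ and $K'$ be the input and output secret bits, and let a circle mark the remaining copies. We have $I(MK:U^\circ|\overline Z)\doteq0$ and $I(MK:\overline Z|U^\circ)=0$, so (P5) gives
\begin{equation}\label{Eq:Silent}
I(MK:U^\circ Z\overline Z)=I(MK:U^\circ)\doteq0.
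\end{equation}
By (b), either party's input together with $M$ nearly determines $K'$. Hence $I(MKK':X^\circ|Y^\circ)\doteq0$, and likewise with the parties exchanged. A second use of (P5) gives $I(MKK':U^\circ)\doteq0$, and therefore $H(K'|MK)\doteq0$. Then
\[
H(K')\doteq H(K'|M)\lesssim H(K|M)\leq H(K),
\]
and the backward protocol forces equality. So $a_0=b_0$ and $H(K|K'M)\doteq0$.

It follows that $I(U'^\circ:ZMK|Z')\lesssim I(U'^\circ:ZM|Z'K')\doteq0$. Thus if Alice generates $K$ herself and announces it, the protocol converts the remaining copies and satisfies Eqs.~\eqref{Eq:Secrecy} and \eqref{Eq:Local}. We make this change in both directions. Steps 1 and 2 apply to the new protocols, and Eq.~\eqref{Eq:Silent} becomes (a). If one supply is now empty, so is the other by Eq.~\eqref{Eq:Chain1}. We may therefore assume that the number $m$ of outputs grows linearly in $n$.

\emph{Step 4: decoupling the outputs.} We use the pinning method of Ref.~\cite{Pin}. Let $\overline s=\frac1m\sum_ks(q_k)$, and let $h_i$ be the $i$th term of the sum $\sum_kH(U'_k|W_k)$, averaged over all orderings. Lemma \ref{Lem:Stable}(b) and the tightness of Eq.~\eqref{Eq:Chain2} give $\sum_i|h_i-\overline s|\doteq0$. So $h_{i+1}\leq\overline s+o(1)$ for some $i=o(n)$, and some set $\mc P$ of $i$ outputs satisfies
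\[
\sum_kH(U'_k|EU'_{\mc P})\lesssim m\overline s\doteq H(U'|EU'_{\mc P}).
\]
Append $U'_{\mc P}$ to $M$. It has entropy $o(n)$, so Eq.~\eqref{Eq:Secrecy} and (a)--(c) persist. Given the new $E$, the string $U'$ is almost the product of its marginals. Order $\mc P$ first. By Pinsker's inequality, $P_{U'_k|E}$ is on average close to $P_{U'_k|W_k}$, and hence to $\mc C(q_k)$. Let $\nu_k$ be a nearest point of $\mc C(q_k)$. Its entries are bounded below by (i), so $\sum_k\Ex\,D(P_{U'_k|E}\|\nu_k)\doteq0$. This proves (d) for $U'$. For $U$ it restates $I(M:U|\overline Z)\doteq0$.
\end{proof}

\noindent\textit{From Entropies to Symbols.}
Lemma \ref{Lem:Conserve} still allows the protocol to scramble its inputs by an arbitrary block code. It even allows compression, since (c) recovers the input only with the help of $\overline Z$. The next two lemmas exclude both possibilities.

A \emph{matching} is a set of triples $(j,k,\theta)$ in which no input $j$ or output $k$ occurs twice, and $\theta$ is a bijection from the alphabet of $U_j$ to that of $U'_k$. A random matching \emph{explains} $UU'$ if the expected number of unmatched inputs, unmatched outputs, and triples with $U'_k\neq\theta(U_j)$ is $o(n)$.

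\begin{lemma}\label{Lem:Match}
There is a variable $S$ that determines a matching explaining $UU'$. It contains $M$ and a string $C$, with $H(S|CM)\doteq0$. Given $M$, the pair $UC$ is almost $\bigotimes_j\kappa_j$, where $\kappa_j$ has full support and depends only on $p_j$.
\end{lemma}

The proof is in the Supplemental Material. It takes two samples of the input and swaps a random set of their copies. This does not change what the pair reveals about a suitable third sample. The Sidon property then forces the output symbols to be swapped as well, which is only possible if each depends on a single input copy.

The string $C$ contains $\overline Z$, so this matching may depend on Eve's data. But Alice and Bob never see those data, and full support lets us remove the dependence.

\begin{lemma}\label{Lem:Uncondition}
There is a variable $S^*$ with $I(S^*:UU'ZZ'|M)\doteq0$ that determines a matching explaining $UU'$.
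\end{lemma}

\begin{proof}
Keep $M$ fixed and build the Markov chain
\[
UU'=(UU')^0-S^0-(UU')^1-S^1-\cdots-S^t,
\]
where each neighboring pair has the joint distribution of $UU'$ and $S$ given $M$. Use fresh randomness, so that the chain is independent of $ZZ'$ given $UU'M$. Let $\mc G^i$ be the matching determined by $S^i$.

Fix $t$. We have $H(U'|UM)\doteq0\doteq H(S|CM)$. By (P4) and (P1), the string $U^0C^0\cdots U^tC^t$ is therefore almost a product given $M$. Its $j$th factor is the Markov chain whose neighboring pairs have distribution $\kappa_j$. By (P1) and (P2), $U^i$ is then almost a product given $S^{i-1}S^i$, and the factors have all probabilities at least some constant $\alpha>0$.

Both $\mc G^{i-1}$ and $\mc G^i$ explain $(UU')^i$, so their predictions from $U^i$ differ at $o(n)$ outputs on average. By (P3) this stays true when $U^i$ is replaced by an exact sample of the product, because each input affects at most one output in each matching. For such a sample, two different triples with the same output disagree with probability at least $\alpha$. Hence $\Ex|\mc G^{i-1}\triangle\mc G^i|\doteq0$. Summing over $i$ shows that $\mc G^t$ explains $UU'$.

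Finally, the single-copy chains have positive transition probabilities and so forget their starting point. By (P3) there are $\epsilon_t\to0$ with
\[
I(S^t:UU'ZZ'|M)\lesssim I(C^t:U|M)\lesssim\epsilon_tn.
\]
Take $S^*=S^t$, with $t\to\infty$ slowly enough.
\end{proof}

It remains to show that Eve's symbols are matched too.

\begin{proof}[Proof of Theorem \ref{Thm:Rigid}]
Append $S^*$ to $M$. Equation \eqref{Eq:Secrecy} and Lemma \ref{Lem:Conserve}(a,b) persist, and $M$ now determines a matching that explains $UU'$. So $U$ and $U'$ determine each other given $M$, up to entropy $o(n)$. Consequently
\begin{align*}
H(U'|Z')&\doteq H(U'|ZZ'M)\\
&\doteq H(U|ZZ'M)\leq H(U|Z),
\end{align*}
and the backward protocol forces equality. Given $W=ZZ'M$, the string $U$ is therefore almost $\bigotimes_jp_j(\cdot|Z_j)$, and $U'$ is almost $\bigotimes_kq_k(\cdot|Z'_k)$.

For a triple $(j,k,\theta)$, the distance between $P_{U'_k|W}$ and the image of $P_{U_j|W}$ under $\theta$ is at most $\Pr[U'_k\neq\theta(U_j)|W]$. By (P3),
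\[
\Ex\sum_{(j,k,\theta)}\big\|q_k(\cdot|Z'_k)-\theta p_j(\cdot|Z_j)\big\|\doteq0.
\]
The summands take finitely many values, so all but $o(n)$ of them vanish on average. By (ii), equality of these posteriors defines a partial injection $\zeta$ between Eve's alphabets, depending only on $p_j$, $q_k$ and $\theta$. Thus $(\theta,\zeta)$ sends $U_jZ_j$ to $U'_kZ'_k$ for all but $o(n)$ triples. This gives
\[
H(UZ)\doteq H(UZ|M)\doteq H(U'Z'|M)\leq H(U'Z'),
\]
and the backward protocol once more forces equality. So, given $M$, the strings $UZ$ and $U'Z'$ are almost $\bigotimes_jp_j$ and $\bigotimes_kq_k$. Repeating the comparison with $W=M$ shows that, for all but $o(n)$ triples, $(\theta,\zeta)$ is a bijection carrying $p_j$ exactly to $q_k$.

Let $\theta_X$ be Alice's component of $\theta$. By (P3) and Lemma \ref{Lem:Conserve}(b), with the single-copy entropies evaluated under $p_j$,
\[
\Ex\sum_{(j,k,\theta)}H\big(\theta_X(U_j)\,\big|\,X_j\big)\lesssim H(X'|XM)\doteq0.
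\]
Hence $\theta_X$ depends only on $x$ for all but $o(n)$ triples, and similarly Bob's component depends only on $y$. For such triples $p_j$ and $q_k$ are isomorphic. Counting the copies of $\pi_i$ on the two sides gives $a_i=b_i$.
\end{proof}

\noindent\textit{Consequences for a Thermodynamics of Secrecy.}
The first consequence is that every nontrivial cycle between regular distributions loses a positive fraction of the copies.

\begin{corollary}
If $p$ and $q$ are regular and not isomorphic, then $R(p\to q)R(q\to p)<1$.
\end{corollary}
\begin{proof}
Both rates are finite by Eq.~\eqref{Eq:Chain1}, and they are attained by the definition of $\to$. If their product were at least one, we would have $p\leftrightarrow rq$ with $r=R(p\to q)$.
\end{proof}

Some assumption on both distributions is needed, since $p\otimes p\leftrightarrow2p$. The second consequence, however, puts no condition on the proposed currencies. Say that a set of distributions \emph{reversibly generates} $p$ if $p\leftrightarrow\mathbf g$ for some supply $\mathbf g$ formed from that set.

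\begin{corollary}
Any $g$ distributions reversibly generate at most $g$ pairwise non-isomorphic regular distributions. Hence a countable set fails to generate almost every distribution of positive key cost. Moreover, for any finite list of real-valued measures that are linear on supplies, there are two supplies that agree in every measure and are not interconvertible.
\end{corollary}
\begin{proof}
We use the linear dependence argument of Ref.~\cite{MREGS}. Take $g+1$ non-isomorphic regular $\pi_i$. Attach to each a vector $c_i\in\mathbb R^g$, listing either the coefficients of its generating supply or the values of $g$ measures. Choose $t\neq0$ with $\sum_it_ic_i=0$. The supplies $\sum_{t_i>0}t_i\pi_i$ and $\sum_{t_i<0}|t_i|\pi_i$ have the same vector, yet by Theorem \ref{Thm:Rigid} they are not interconvertible. This proves the last claim and, by transitivity, the first. The second follows from Theorem \ref{Thm:Generic}, since a countable set has countably many finite subsets.
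\end{proof}

\noindent\textit{Conclusions.}
We have classified reversible LOPC conversions among regular distributions and secret key. These include almost all distributions of positive key cost. Reference \cite{CFH} raised the hope that reversibility could be recognized from a single copy. For regular distributions this is true in the strongest sense: one only has to compare two tables of probabilities.

We have not classified the exceptional distributions. In particular, we do not address the conjecture of Ref.~\cite{CFH} on the class of $\Phi$ itself, whose members all have vanishing probabilities. Our argument also gives no explicit bound on the loss in a cycle. The analogy with entanglement suggests that generic entangled mixed states should be asymptotically interconvertible only by local unitaries. Our proof resamples variables conditionally on one another, so it does not carry over directly.

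\onecolumngrid
\appendix

\begin{center}\textbf{Supplemental Material}\end{center}

Logarithms are natural, and $\|\cdot\|$ applied to distributions is the total variation distance.

\section{Properties of Optimal Posteriors}

\begin{proof}[Proof of Lemma \ref{Lem:Stable}]
For a distribution $\eta$ on $\mc Z$, let $\nu_\eta=\sum_z\eta(z)p_{XY|Z=z}$, and let $\varphi(\eta)$ be its mutual information. Channels $\overline Z|Z$ correspond to finitely supported probability measures on the simplex with barycenter $p_Z$. By Carath\'eodory's theorem, the minimum of $\int\varphi$ is unchanged if all Borel measures with this barycenter are allowed. It is the value at $p_Z$ of the convex envelope of $\varphi$.

Since $p_Z$ is an interior point, the envelope has a supporting affine function $g\leq\varphi$ there. A measure with barycenter $p_Z$ is optimal iff it is concentrated on the compact set $\Gamma=\{\varphi=g\}$. Let $F$ be the smallest face of the convex hull of $\Gamma$ that contains $p_Z$. Every optimal measure is concentrated on $\Gamma\cap F$. Conversely, $p_Z$ lies in the relative interior of $F$, so each point of $\Gamma\cap F$ has positive weight in an optimal measure with at most $|\mc Z|+1$ atoms. Hence $\mc C(p)=\{\nu_\eta:\eta\in\Gamma\cap F\}$ is compact. The minimum of $\int H(\nu_\eta)$ over optimal measures is attained by compactness, and by Carath\'eodory's theorem it is attained with finite support.

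Now consider the law of the random distribution $p_{XYZ|W}$, and pass to a weakly convergent subsequence. Conditional entropies given $W$ are integrals of continuous functions, so they converge. Since $I(XY:W|Z)\to0$, the limit is concentrated on distributions of the form $\eta(z)p(x,y|z)$, and $\eta$ has barycenter $p_Z$. This gives (a). Under the hypothesis of (b), the limit is an optimal measure, which gives (b).

For (c), the members of $\mc C(p)$ have positive marginals and pairwise distinct conditional distributions $\nu(\cdot|x)$. By (b) and compactness, the distributions $p_{Y|X=x,W}$ are separated by a constant with probability $1-o(1)$. Pinsker's inequality shows that both $p_{Y|XW}$ and $p_{Y|TW}$ approach $p_{Y|XTW}$ in probability. So $X$ can be read off from $TW$ with vanishing error, and Fano's inequality completes the proof.
\end{proof}

\section{Almost Product Strings}

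\begin{proposition}\label{Prop:Almost}
The following hold for strings of length $O(n)$ over alphabets of bounded size.
\begin{itemize}
\item[(P1)] The pair $AB$ is almost $\bigotimes\kappa_j$ given $W$ iff $A$ is almost the product of the corresponding marginals given $W$, and $B$ is almost $\bigotimes\kappa_j(\cdot|A_j)$ given $AW$.
\item[(P2)] If $A$ is almost $\bigotimes\kappa_j$ given $W$, it remains so given $WW'$ whenever $I(A:W'|W)\doteq0$. It also remains so after deleting conditioning variables on which the $\kappa_j$ do not depend.
\item[(P3)] If $A$ is almost $\bigotimes\kappa_j$ given $W$, there is a string $\xi$ that is exactly $\bigotimes\kappa_j$ given $W$ and has expected Hamming distance $o(n)$ from $A$. In particular, $H(A|\xi)\doteq0\doteq H(\xi|A)$ and $\sum_j\Ex\|P_{A_j|W}-\kappa_j\|\doteq0$.
\item[(P4)] Let $AB$ be almost $\bigotimes\kappa_j$ given $W$, and let $H(A'|AW)\doteq0$. Sample $B^*$ from $P_{B|AA'W}$, independently of a further variable $T$ given $AA'W$. Then $B^*$ is almost $\bigotimes\kappa_j(\cdot|A_j)$ given $TAW$.
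\item[(P5)] Let the pairs $A_jB_j$ be independent, with distributions from a finite list of distributions with full support. If $I(W:A|B)\doteq0\doteq I(W:B|A)$, then $I(W:AB)\doteq0$.
\end{itemize}
\end{proposition}

\begin{proof}
(P1) is the chain rule for relative entropy. For (P2), conditioning on $W'$ increases the expected relative entropy by exactly $I(A:W'|W)\geq0$.

(P3) follows from Marton's inequality \cite{Marton86}: any distribution $P$ and any product distribution $Q$ on strings of length $m$ have a coupling with expected Hamming distance at most $\sqrt{mD(P\|Q)/2}$. Apply this for each value of $W$ and use Jensen's inequality. The entropy bounds follow from Fano's inequality, copy by copy.

For (P4), by (P1) and (P2) the string $B$ is almost $\bigotimes\kappa_j(\cdot|A_j)$ given $AA'W$. So the same holds for $B^*$ given $TAA'W$, and we may delete $A'$.

(P5) is a robust form of the vanishing of the G\'acs-K\"orner common information \cite{GK}. With $W_j=WA_{<j}B_{<j}$, the chain rule gives
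\[
I(W:AB)=\sum_jI(W_j:A_jB_j),\qquad\sum_jI(W_j:A_j|B_j)\leq I(W:A|B),
\]
and similarly with $A$ and $B$ exchanged. If $\kappa$ has full support, a distribution $\nu$ with the same two conditional distributions equals $\kappa$. By compactness, for every $\epsilon>0$ there is a constant $c$ such that, for all $\nu$,
\[
D(\nu\|\kappa)\leq\epsilon+c\big[D(\nu_{A|B}\|\kappa_{A|B}|\nu_B)+D(\nu_{B|A}\|\kappa_{B|A}|\nu_A)\big].
\]
Take $\nu=P_{A_jB_j|W_j}$, average, and sum over $j$.
\end{proof}

\section{Proof of Lemma \ref{Lem:Match}}

We need a variant of the Friedgut-Kalai-Naor theorem \cite{FKN}, and include a proof.

\begin{proposition}\label{Prop:FKN}
Let the $\xi_j$ be independent, with every symbol having probability at least $\alpha$. Let $F\in\{0,1\}$ be a random variable on the same space that takes each value with probability at least $\alpha$. Suppose that $\Ex(F-\Lambda)^2\leq\epsilon$ for some $\Lambda=c+\sum_jf_j(\xi_j)$. Then $F$ agrees with a function of a single $\xi_j$, except with a probability that tends to zero with $\epsilon$ at a rate depending only on $\alpha$.
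\end{proposition}

\begin{proof}
Assume $\Ex f_j=0$, and let $d(t)$ be the distance from $t$ to $\{0,1\}$. Put $\Lambda_j=\Lambda-f_j(\xi_j)$. For every symbol $a$ we have $\Ex\,d(\Lambda_j+f_j(a))^2\leq\epsilon/\alpha$. So each difference $f_j(a)-f_j(b)$ is within $2\sqrt{\epsilon/\alpha}$ of $0$ or $\pm1$.

Suppose that one such difference is close to $1$. Since $|t|\leq d(t)+d(t+1)$, the variable $\Lambda_j+f_j(b)$ has $L^2$ norm $O(\sqrt{\epsilon/\alpha})$. Then $F$ is close to $f_j(\xi_j)-f_j(b)$, and rounding gives the claim.

Otherwise $|f_j|\leq2\sqrt{\epsilon/\alpha}$ for all $j$, while the variance of $\Lambda$ is bounded below. By the Berry-Esseen theorem, $\Lambda$ is close in distribution to a Gaussian with that variance. For small $\epsilon$ this contradicts $\Ex\,d(\Lambda)^2\leq\epsilon$.
\end{proof}

\noindent\textbf{The variable $S$.}
Sample $Y^*Y'^*$ from the distribution of $YY'$ given $XX'E$. Independently, sample $X^*X'^*$ from the distribution of $XX'$ given $YY'E$. Put
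\[
O=X^*Y^*,\qquad O'=X'^*Y'^*,\qquad C=\overline ZO,\qquad S=EOO'.
\]
Lemma \ref{Lem:Conserve}(b,c) gives $H(O'|OE)\doteq0\doteq H(O|O'E)$. In particular $H(S|CM)\doteq0$.

For an optimal posterior $\nu$ and $o=(x^*,y^*)$, define
\[
\hat\nu(x,y,o)=\nu(x,y)\,\nu(y^*|x)\,\nu(x^*|y),\qquad\nu^o=\hat\nu(\cdot,\cdot|o).
\]
Each $\nu^o$ is obtained by rescaling the rows and columns of $\nu$, so it is not a product distribution. The $\nu^o$ form a compact family, and all their entries are at least some $\alpha>0$.

By Lemma \ref{Lem:Conserve}(b--d), (P4) and (P1), the pair $UO$ is almost $\bigotimes\hat\mu_j$ and the pair $U'O'$ is almost $\bigotimes\hat\nu_k$, both given $E$. With Lemma \ref{Lem:Conserve}(a), it follows that $UC$ is almost $\bigotimes\kappa_j$ given $M$, where
\[
\kappa_j(x,y,\overline z,o)=p_j(x,y,\overline z)\,p_j(y^*|x,\overline z)\,p_j(x^*|y,\overline z)>0 .
\]
It remains to find the matching.

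By (P1)--(P3), we can change $o(n)$ copies of $U$ and $U'$ on average to obtain strings $\xi$ and $\xi'$ that are exactly $\bigotimes\mu_j^{O_j}$ and $\bigotimes\nu_k^{O'_k}$ given $S$. Lemma \ref{Lem:Conserve}(b,c) gives
\begin{equation}\label{Eq:Xi}
H(\xi|\xi'E)\doteq0\doteq H(\xi'|\xi E).
\end{equation}
It is essential that these entropies are not conditioned on $OO'$. A matching that explains $\xi\xi'$ also explains $UU'$.

\medskip
\noindent\textbf{The swap test.}
The test below resembles the square test for direct sums \cite{DG}. Given $S$, draw two independent samples $\xi^1,\xi^2$ of $\xi$. Fix a set $\Sigma$ of inputs, and exchange the copies in $\Sigma$ between the two samples to obtain $\xi^3,\xi^4$. These are again independent samples of $\xi$ given $S$. For $i=1,\dots,4$, independently draw $\xi'^i$ from the distribution of $\xi'$ given $S$ and $\xi=\xi^i$.

Write $\Xi=\xi'^1\xi'^2$ and $\widetilde\Xi=\xi'^3\xi'^4$. The pairs $\xi^1\xi^2$ and $\xi^3\xi^4$ determine each other. So Eq.~\eqref{Eq:Xi} gives $H(\widetilde\Xi|\Xi E)\doteq0\doteq H(\Xi|\widetilde\Xi E)$, uniformly in $\Sigma$.

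By (P1), $O'$ is almost $\bigotimes_k\rho_k(\cdot|\Xi_k)$ given $\Xi E$, where
\[
\rho_k(o|x_1y_1,x_2y_2)\propto\frac{\nu_k(y^*|x_1)\,\nu_k(y^*|x_2)\,\nu_k(x^*|y_1)\,\nu_k(x^*|y_2)}{\hat\nu_k(o)}.
\]
By (P2) the same holds given $\Xi\widetilde\Xi E$. The roles of $\Xi$ and $\widetilde\Xi$ are symmetric, so (P3) yields
\[
\sum_k\Ex\big\|\rho_k(\cdot|\Xi_k)-\rho_k(\cdot|\widetilde\Xi_k)\big\|\doteq0.
\]
Since $\nu_k$ is Sidon, $\rho_k$ determines the multisets $\{x_1,x_2\}$ and $\{y_1,y_2\}$. By compactness of $\mc C(q_k)$, different multisets give distributions at a distance bounded below. Say that output $k$ \emph{fails} if $\Xi_k$ and $\widetilde\Xi_k$ differ in either multiset. The expected number of failures is then $o(n)$. This remains true when $\Sigma$ is uniformly random.

\medskip
\noindent\textbf{Dependence on one input.}
Fix a value of $S$ and an output $k$, and let $\epsilon_k$ be its conditional probability of failure. Let $F$ be the indicator that Alice's part of $\xi'_k$ takes a given value, or the same for Bob's part. Let $\Psi(\xi)=\Ex[F|\xi]$, and write $\Psi=\sum_T\Psi_T$ for its orthogonal decomposition over sets $T$ of inputs \cite{ES}.

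Consider $\Psi_T(\xi^1)+\Psi_T(\xi^2)-\Psi_T(\xi^3)-\Psi_T(\xi^4)$. It vanishes if $\Sigma$ does not split $T$. Otherwise its four terms are orthogonal to one another and to all terms for other sets. A set with $|T|\geq2$ is split with probability at least $1/2$. Writing $F^i$ for the value of $F$ in sample $i$, we obtain
\[
4\epsilon_k\geq\Ex(F^1+F^2-F^3-F^4)^2\geq4\,\Ex(F-\Psi)^2+2\sum_{|T|\geq2}\Ex\,\Psi_T^2 .
\]
Hence $\Ex(F-\sum_{|T|\leq1}\Psi_T)^2\leq2\epsilon_k$. When $\epsilon_k$ is small, Proposition \ref{Prop:FKN} shows that $F$ is close to a function of one input.

All the indicators for output $k$ must use the same input, since otherwise their covariance would be small. Indeed, two of Alice's indicators have covariance at most $-\alpha^2$, and so do two of Bob's. Also, some indicator of Alice's and some indicator of Bob's have covariance bounded away from zero, because the $\nu^o$ form a compact family of non-product distributions.

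By Markov's inequality there is thus a sequence $\gamma_n\to0$ with the following property. On average over $S$, all but $o(n)$ outputs $k$ are \emph{good}, meaning that $\xi'_k=\theta_k(\xi_{\sigma(k)})$ with conditional probability at least $1-\gamma_n$, for some input $\sigma(k)$ and function $\theta_k$. The argument is symmetric in $\xi$ and $\xi'$. So all but $o(n)$ inputs $j$ are also good, meaning that $\xi_j=\theta'_j(\xi'_{\sigma'(j)})$ with conditional probability at least $1-\gamma_n$.

\medskip
\noindent\textbf{The matching.}
For fixed $S$ the outputs are independent, so $\sum_kI(\xi'_k:\xi_j)\leq H(\xi_j)$. Each good $k$ with $\sigma(k)=j$ contributes at least a positive constant to this sum. Hence $\sigma$ is boundedly many-to-one, and likewise $\sigma'$. It follows that all but $o(n)$ outputs and inputs are good and point to a good partner.

Let $k$ and $j=\sigma(k)$ both be good. Then $\sigma'(j)=k$, since $\xi'_k$ cannot be nearly a function of another, independent output. All symbols have probability at least $\alpha>2\gamma_n$, so $\theta_k$ and $\theta'_j$ are mutually inverse. The same reasoning applies when starting from an input. The triples $(j,k,\theta_k)$ therefore form a matching that is determined by $S$ and explains $\xi\xi'$. \qed

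\section{Proof of Theorem \ref{Thm:Generic}}

Regard a distribution with full support as a positive matrix $V$ with columns $v_z=p(\cdot,\cdot,z)$. We drop the normalization, so that $V$ has $N=|\mc X||\mc Y||\mc Z|$ free entries. A channel is a list of nonzero vectors $\lambda^{\overline z}\geq0$ in $\mathbb R^{\mc Z}$ that sum to $\mathbf1$, and its posteriors are proportional to $V\lambda^{\overline z}$.

For a positive matrix $\nu$ with marginals $\nu_X,\nu_Y$ and total mass $|\nu|$, let
\[
\iota_\nu(x,y)=\ln\frac{|\nu|\,\nu(x,y)}{\nu_X(x)\nu_Y(y)}
\]
be its information density. The homogeneous extension of the mutual information is $\langle\iota_\nu,\nu\rangle$, and its gradient is $\iota_\nu$. Let $\iota^{\overline z}$ denote the densities of the posteriors of an optimal channel. Moving a little of the weight of $z$ from one output to another gives
\begin{equation}\label{Eq:KKT}
\lambda^{\overline z}_z>0\quad\Longrightarrow\quad\langle\iota^{\overline z},v_z\rangle=\min_{\overline z'}\langle\iota^{\overline z'},v_z\rangle .
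\end{equation}

\noindent\textbf{Part (a).}
If one posterior is a product, its density is zero and every minimum in Eq.~\eqref{Eq:KKT} is at most zero. Then $\Id=\sum_{\overline z,z}\lambda^{\overline z}_z\langle\iota^{\overline z},v_z\rangle\leq0$. So, on any alphabets, full support and $K_C>0$ exclude product optimal posteriors. (A related mixing argument appears in Ref.~\cite{CFH2}.) A positive $2\times2$ matrix that is not a product is Sidon, which proves (a).

\medskip
\noindent\textbf{Part (b).}
We use two published results.
\begin{itemize}
\item The real field with the exponential function is o-minimal and has analytic cell decomposition \cite{vdD}. Thus a set defined by a first-order formula in $+,\times,<,\exp$ either contains an open ball or has a closure of measure zero. Also, a definable family of nonempty sets over a ball has a selection that is analytic on some smaller ball.
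\item The Ax-Schanuel theorem \cite{Ax}: if $f_1,\dots,f_a$ are analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants, then $\td_{\mathbb R}\mathbb R(f_1,\dots,f_a,e^{f_1},\dots,e^{f_a})$ is at least $a$ plus the rank of their Jacobian.
\end{itemize}
Conditions (i) and (ii) fail only within a closed set of measure zero. By the proof of Lemma \ref{Lem:Stable}, every optimal posterior occurs in an optimal channel with at most $|\mc Z|+1$ outputs. So the positive $V$ that have $\Id>0$ and violate (iii) form a definable cone. We suppose that it contains a ball and derive a contradiction.

\medskip
\noindent\emph{Step 1: an analytic family.}
For each $V$ in the ball, choose an optimal channel with a posterior that is not Sidon. Let $\iota^1,\dots,\iota^L$ be the distinct densities of its posteriors, with $\iota^1$ belonging to the offending one. Let $\lambda^i$ be the sum of the vectors $\lambda^{\overline z}$ with density $\iota^i$, and let $A^i=e^{\iota^i}-1$ entrywise. By the argument for part (a), $A^1\neq0$.

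After shrinking the ball, we may assume that $L$, the supports $T_i$ of the $\lambda^i$, and the ranks of the $A^i$ are constant, and that $\iota=(\iota^1,\dots,\iota^L)\in\mathbb R^d$ is analytic in $V$. Here $d=L|\mc X||\mc Y|$. We may also assume, exchanging Alice and Bob if necessary, that one fixed integer vector $w\neq0$ satisfies
\begin{equation}\label{Eq:Bad}
\sum_xw_x\big[\iota^1(x,y)-\iota^1(x,y')\big]=0\qquad\text{for all }y,y'\text{ and all }V\text{ in the ball}.
\end{equation}

Let $\mc I_i$ be the manifold of matrices $f$ for which $e^f-1$ has the same rank as $A^i$, and let $\mc N_i$ be its normal space at $\iota^i$. Put $\mc I=\prod_i\mc I_i$ and $\mc N=\bigoplus_i\mc N_i$. A posterior $\nu$ with density $\iota^i$ satisfies $\nu_X^{\mathsf T}A^i=0$ and $A^i\nu_Y=0$. Along any curve of constant rank through $A^i$ we therefore have $\langle\nu,\dot f\rangle=\nu_X^{\mathsf T}\dot A\,\nu_Y=0$. Hence $V\lambda^i\in\mc N_i$.

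\medskip
\noindent\emph{Step 2: linear algebra.}
Let $\mc T$ be the space of tuples $\eta=(\eta^1,\dots,\eta^L)$ with $\eta^i$ supported in $T_i$ and $\sum_i\eta^i=0$. Let $\tau=\dim\mc T$, and write $V\eta=(V\eta^i)_i\in\mathbb R^d$. Equation \eqref{Eq:KKT} gives
\begin{equation}\label{Eq:Critical}
\langle\iota(V),V\eta\rangle=0\qquad\text{for all }\eta\in\mc T\text{ and all }V\text{ in the ball}.
\end{equation}
Fix a point $V_0$ of the ball. Differentiating Eq.~\eqref{Eq:Critical} there shows that, for $\eta\in\mc T$,
\begin{equation}\label{Eq:Tensor}
V_0\eta\perp\operatorname{im}(d\iota)\quad\Longrightarrow\quad\sum_i\iota^i\otimes\eta^i=0.
\end{equation}

At $V_0$, let $\mc K_i$ be the space of vectors supported in $T_i$ that $V_0$ maps into $\mc N_i$. We claim that the spaces $\mc K_i$ are linearly independent. Suppose that $\eta^i\in\mc K_i$ and $\sum_i\eta^i=0$. Choose a linear functional $h$ that takes distinct values on the $\iota^i$. Since $\iota(V)$ stays in $\mc I$, Eq.~\eqref{Eq:Tensor} applies and gives $\sum_ih(\iota^i)\eta^i=0$. This is another relation of the same kind. Iterating, $\sum_ih(\iota^i)^r\eta^i=0$ for all $r\geq0$, so every $\eta^i$ vanishes by the Vandermonde determinant.

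The claim has three consequences. The vectors $\lambda^i\in\mc K_i$ are linearly independent, and this holds throughout the ball since $V_0$ was arbitrary. The space $\mc V=V_0\mc T$ has dimension $\tau$. Finally, $\mc V\cap\mc N=0$.

\medskip
\noindent\emph{Step 3: transcendence degrees.}
Let $\mc R\subset\mathbb R^d$ be the real span of the integer vectors $r$ for which $\langle r,\iota(V)\rangle$ is constant on the ball, and let $\varrho=\dim\mc R$. Modulo constants, the entries of $\iota$ span a $\mathbb Q$-space of dimension $d-\varrho$. Choose a basis among them, and extend it by $b$ of the functions $\ln V_{xyz}$ so that it spans all of these logarithms as well. The Jacobian of the extended basis has rank $N$. Apply the Ax-Schanuel theorem and then discard the $b$ logarithms. This gives
\begin{equation}\label{Eq:Lower}
\td_{\mathbb R}\mathbb R(V,\iota,e^\iota)\geq N+d-\varrho .
\end{equation}

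We now bound the same quantity from above. The relations in $\mc R$ and those in Eq.~\eqref{Eq:Critical} are affine equations for $\iota$ with coefficients in $\mathbb R(V)$. Their rank is at least its value $\dim(\mc R+\mc V)$ at $V_0$. So
\begin{equation}\label{Eq:Upper1}
\td_{\mathbb R(V)}\mathbb R(V,\iota)\leq d-\varrho-\tau+\dim(\mc R\cap\mc V).
\end{equation}

Next let $c=\varrho-\dim(\mc R\cap\mc N)$, which is the rank of the functionals in $\mc R$ on the tangent space of $\mc I$ at $\iota(V_0)$. In the variables $e^\iota$, the relations in $\mc R$ are monomial equations and $\mc I$ is given by rank conditions. For $V$ near $V_0$, the triple $(e^\iota,\lambda,V)$ thus lies in a semialgebraic set described as follows.
\begin{itemize}
\item The point $e^\iota$ lies near $e^{\iota(V_0)}$ and satisfies the rank conditions and monomial equations. This leaves at most $\dim\mc I-c$ dimensions.
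\item The $\lambda^i$ are linearly independent, are supported in the $T_i$, and sum to $\mathbf1$. This leaves at most $\tau$ dimensions.
\item Each $V\lambda^i$ is normal to $\mc I_i$ at $\iota^i$. Since the $\lambda^i$ are independent, this leaves $N-\dim\mc I$ dimensions for $V$.
\end{itemize}
A semialgebraic set has the same dimension as its Zariski closure. Therefore
\begin{equation}\label{Eq:Upper2}
\td_{\mathbb R}\mathbb R(V,e^\iota)\leq N+\tau-c .
\end{equation}
Adding Eqs.~\eqref{Eq:Upper1} and \eqref{Eq:Upper2} and comparing with Eq.~\eqref{Eq:Lower} gives $c\leq\dim(\mc R\cap\mc V)$. Since $\mc V\cap\mc N=0$, we conclude that
\[
\mc R=(\mc R\cap\mc N)\oplus(\mc R\cap\mc V).
\]

\medskip
\noindent\emph{Step 4: the contradiction.}
By Eq.~\eqref{Eq:Bad}, for any $y,y'$ the vector $u=(w\otimes(\delta_y-\delta_{y'}),0,\dots,0)$ lies in $\mc R$. Write $u=u_0+V_0\eta$ with $u_0\in\mc N$, $\eta\in\mc T$ and $V_0\eta\in\mc R$. For $i\geq2$, the $i$th component of this equation shows that $\eta^i\in\mc K_i$. Vectors in $\mc R$ are orthogonal to $\operatorname{im}(d\iota)$, so Eq.~\eqref{Eq:Tensor} and $\sum_i\eta^i=0$ give
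\[
\sum_{i\geq2}(\iota^i-\iota^1)\otimes\eta^i=0.
\]
The spaces $\mc K_i$ are independent and the densities are distinct, so $\eta=0$. Hence $w\otimes(\delta_y-\delta_{y'})\in\mc N_1$ for all $y,y'$.

Choose $x$ with $w_x\neq0$, and let $a$ be a nonzero row of $A^1$. Adding a small multiple of $a$ to row $x$ of $A^1$ preserves the rank. The corresponding tangent vector of $\mc I_1$ equals $a(y)e^{-\iota^1(x,y)}$ in row $x$ and vanishes elsewhere. It is orthogonal to $\mc N_1$, so $a(y)e^{-\iota^1(x,y)}$ does not depend on $y$. Then all entries of $a$ are nonzero and have the same sign. This contradicts $A^1\nu_Y=0$, where $\nu_Y>0$ is the marginal of a posterior with density $\iota^1$. \qed

\end{document}
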